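# When Do Overcomplete World Models Recover Latent Factors? A Square-Root Threshold for Binary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference for low-degree predictors is known to identify $d$ binary latent factors when the representation is a bijection onto $d$ bits. Learned representations are usually wider, and their bits can be arbitrarily dependent. We determine how much extra width linear recovery tolerates. Fix an odd $k\ge3$, let $d$ be large, and consider any code of $d+r$ bits on which every degree-$k$ task has an exact degree-$k$ predictor. For uniform latents and $1\le r\le c\sqrt d$, one affine probe returns the entire latent vector, except with probability $2^{-cd/r}$. More generally, for $1\le r,t\le cd$, only $O(r(r+t)/d)$ latent directions fail to be affine in the code outside an event of probability $2^{-t}$. Explicit degree-minimizing codes match this bound, up to a constant factor and rounding, for $t\ge\log_2 d$. In particular, $O(\sqrt d)$ extra bits can make a factor uncorrelated with every code bit, and $d^{1/2+o(1)}$ extra bits can make exact affine recovery fail on a constant fraction of states. The recovery bound also covers stochastic encoders and dependent factors, with $r$ bounding the width minus the min-entropy of the latent state. Its main ingredient is a Castelnuovo-type bound on the number of polynomials vanishing on a dense subset of $\mathbb F_2^n$.

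## 1 Introduction

A world model keeps one internal state and uses it for many predictions (Ha & Schmidhuber, 2018). The usual test of whether this state represents the world is to read the latent factors from it with a linear probe (Alain & Bengio, 2016; Nanda et al., 2023). Accuracy on nonlinear tasks does not explain why the test should succeed, because a flexible predictor can undo any injective encoding.

Zhang et al. (2025) proposed an explanation based on simplicity: choose the representation that minimizes the average Fourier degree of the task predictors. They proved that this recovers binary factors when first-order tasks have positive weight. Anonymous (2026) removed the first-order tasks and classified the identifying task families. In high dimension, the tasks of degree at most $k$ suffice for any fixed odd $k$.

Both theorems assume that the encoder is a bijection between two copies of the $d$-dimensional cube. The learner must therefore know $d$ and use every code word, and every combination of factors must occur. With one spare bit, coordinates can already be lost. A code can store $\min(x_1,x_2)$ and $\max(x_1,x_2)$ in place of $x_1$ without raising any degree. A linear probe still reads $x_1$ from this code. We ask how long that remains true as the width grows.

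Our main finding is that exact linear recovery tolerates about $\sqrt d$ spare bits. Below this scale, every degree-minimizing binary code represents all factors linearly, apart from exponentially rare states. Above it, a code can hide a factor from linear probes while keeping every task family of degree at least two at its optimal degree. With $r$ spare bits, about $r^2/d$ factors can be hidden. Thus higher-order tasks replace first-order tasks only when the representation is nearly tight.

**Contributions.** The following results concern binary codes, exact predictors, fixed degree and large $d$.

❶ **Recovery without a bijection.** For odd task degree, we bound the number of latent directions that an affine probe can miss. The only distributional assumption is a bound on width minus min-entropy (Theorem 1).

❷ **Matching optimal codes.** For uniform latents, explicit codes attain the bound across widths and error levels (Theorem 3). The exponent $1/2$ remains the threshold at a small constant error rate (Theorem 4).

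❸ **A bound on polynomial relations.** A dense subset of $\mathbb F_2^n$ that is not concentrated on a hyperplane satisfies far fewer low-degree equations than its density alone permits (Theorem 2).

## 2 Related Work and Technical Background

**Low-degree identifiability.** The closest result is the classification of Anonymous (2026), which extends Zhang et al. (2025). It uses the fact that a cube bijection acts unitarily on functions, so that preserving a task space means preserving its projection kernel. For a wider code, the task space is only contained in the predictor space, and the code words form an unknown subset of a larger cube. Exact kernel invariance is then unavailable. Our approximate alignment step compares the same kernels, but exact recovery needs a different argument.

**Linear identifiability.** Other guarantees use log-linear readouts (Roeder et al., 2021), injective polynomial decoders with a representation of the latent dimension (Ahuja et al., 2023), Gaussian latents and embeddings (Klindt et al., 2026), or winner-take-all bottlenecks trained on linear classification tasks (Gutheil et al., 2026). Here the readouts are nonlinear and the joint law of the code bits is unrestricted. We know of no earlier width threshold in this setting. Containment of a polynomial image in a low-degree image with more inputs also appears in the study of elusive functions (Raz, 2010).

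**Equations of dense sets.** A subset of $\mathbb F_2^n$ of density $2^{-a}$ satisfies $O_k(an^{k-1})$ independent equations of degree at most $k$, and affine subspaces are extremal (Wei, 1991; Keevash & Sudakov, 2005; Ben-Eliezer et al., 2012). In algebraic geometry, Castelnuovo's argument shows that an irreducible nondegenerate variety of codimension $a$ lies on at most $\binom{a+1}2$ independent quadrics (Harris, 1982). We borrow its strategy of passing to small linear sections that remain spanning. The sections come from a standard small-doubling argument (Tao & Vu, 2006).

**Constructions.** Our selector bits are address functions (Nisan & Szegedy, 1994). Theorem 4 packs many variables into the coefficients of one polynomial, an idea used by McCullough (2011) to construct ideals of large projective dimension.

## 3 Problem Setup

Let the latent state $x\in\{-1,1\}^d$ and its code $y\in\{-1,1\}^m$ be jointly distributed, with $m\ge d$. An *outcome* is a point in the support of $(x,y)$. The code has *redundancy at most $r$* if

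$$\Pr[x=\xi]\le 2^{r-m}\qquad\text{for every }\xi. \tag{1}$$

For uniform latents, this says $m\le d+r$. In general it implies $m\le d+r$, and it also allows dependent factors and forbidden states. For example, the uniform law on any $2^{d-s}$ states has redundancy at most $m-d+s$.

Define the spaces of real functions of the outcome

$$V=\operatorname{span}(1,x_1,\dots,x_d),\qquad U=\operatorname{span}(1,y_1,\dots,y_m).$$

For a function space $W$, let $W^k$ be the span of products of $k$ of its elements. Then $V^k$ is the cumulative family of tasks of degree at most $k$. The code *preserves degree $k$* if

$$V^k\subseteq U^k. \tag{2}$$

Predictor coefficients may be arbitrarily large. Condition (2) makes $x$ a function of $y$.

**Definition 1 (Hidden dimension).** For an event $Y$, let $U_Y$ and $V_Y$ be the restrictions of $U$ and $V$ to $Y$. Put

$$\operatorname{hid}_t=\min_{\Pr(Y)\ge1-2^{-t}}\ \dim\,(U_Y+V_Y)/U_Y .$$

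Thus $\operatorname{hid}_t=0$ exactly when some affine map sends $y$ to $x$ with probability at least $1-2^{-t}$.

Write $N(n,k)=\sum_{i\le k}\binom ni$. Logarithms have base two. Constants in $O(\cdot)$ depend only on $k$.

## 4 Linear Recovery of Latent Factors

### 4.1 The Recovery Bound

**Theorem 1 (Recovery from overcomplete codes).** *Fix an odd $k\ge3$. There are $c,C,d_0>0$, depending only on $k$, such that the following holds for $d\ge d_0$ and $1\le r,t\le cd$. Every binary code of redundancy at most $r$ that preserves degree $k$ satisfies*

$$\operatorname{hid}_t\le C\,\frac{r(r+t)}d .$$

The hidden dimension is an integer, so it vanishes when the bound is below one. Taking $t$ to be a small multiple of $d/r$ gives full recovery.

**Corollary 1 (Recovery below the threshold).** *Fix an odd $k\ge3$. There is $c>0$ such that, for large $d$ and $1\le r\le c\sqrt d$, every binary code of redundancy at most $r$ that preserves degree $k$ admits an affine map $\mathsf A$ with*

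$$\Pr[\mathsf A(y)=x]\ge1-2^{-cd/r}.$$

*Proof idea for Theorem 1.* Concentration of measure shows that the code nearly preserves normalized Hamming distances. From this we deduce that the number $j$ of hidden directions is at most a small multiple of $d$ (Appendix B). Now multiply a hidden direction by $k-1$ directions that are not hidden. By (2), the product also has a degree-$k$ expression in $y$. This gives order $jd^{k-1}$ polynomial relations beyond those forced by linearity and by the bits being signs. After rare outcomes are removed, there is room for only about $(r+j)(r+j+t)d^{k-2}$ such relations. Comparing the two counts proves the theorem (Appendix C).

### 4.2 Counting Relations

For $Z\subseteq\{0,1\}^n$ and a given field, let $\delta_k(Z)$ be the dimension of the space of multilinear polynomials of degree at most $k$ that vanish on $Z$.

**Theorem 2 (Relations on robustly spanning sets).** *Fix $k\ge2$. Let $1\le a\le\rho$ and $\rho\ge\log(n+1)$. Suppose $Z\subseteq\mathbb F_2^n$ has at least $2^{n-a}$ points, and every affine hyperplane contains at least $2^{n-\rho}$ of them. Then, over $\mathbb F_2$,*

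$$\delta_k(Z)=O(a\rho\,n^{k-2}).$$

This replaces one factor $n$ in the classical bound by $\rho$. To apply it to real predictors, we reduce the lattice generated by the code words modulo twice itself. This reduction keeps the number of linear relations unchanged. Both steps are proved in Appendix A.

### 4.3 Population Minimizers

Let $\deg_y(f)$ be the least $\ell$ with $f(x)\in U^\ell$, or infinity if there is none. Fix a nonempty set $A\subseteq\{1,\dots,K\}$ and weights $p_k>0$. For each $k\in A$, let $\mu_k$ be an absolutely continuous law on multilinear polynomials of degree at most $k$. The low-degree objective is

$$\mathcal L(y)=\sum_{k\in A}p_k\,\mathbb E_{f\sim\mu_k}\deg_y(f).$$

**Corollary 2 (Population minimizers).** *Fix $K$. There is $c>0$ such that the following holds for large $d$, when the latent law and width $m$ satisfy (1) with $1\le r\le cd$. The minimizers of $\mathcal L$ over binary codes of width $m$ are exactly the codes preserving every degree in $A$. The same holds almost surely if each expectation is replaced by one sampled task. If $A$ contains an odd $k\ge3$, Theorem 1 therefore applies to every minimizer.*

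If $1\in A$, then $V\subseteq U$ directly. If all degrees in $A$ are even, linear recovery fails even at width $d$, by the shear $(x_1,x_1x_2,\dots,x_1x_d)$ of Anonymous (2026).

## 5 Optimal Codes That Hide Factors

In this section $x$ is uniform. The codes are deterministic and preserve every degree $k\ge2$ simultaneously. They have width at most $2d$, so for large $d$ they minimize $\mathcal L$ whenever $1\notin A$ (Appendix C).

**Theorem 3 (Matching codes).** *Let $d$ be large, let $1\le r\le d$ be an integer, and let $\log d\le t\le d$. There is a code of width $d+r$ that preserves every degree $k\ge2$ and satisfies*

$$\operatorname{hid}_t\ge j:=\left\lfloor\frac{r(r+t)}{128\,d}\right\rfloor .$$

*If $t\le r$, then $j$ latent coordinates are uncorrelated with every code bit.*

*Proof idea.* Partition the states into cells. In place of $x_h$, store its products with the functions of the cell whose values sum to zero. Each such function can equal one on all cells but one. Hence $x_hu$ has a quadratic predictor whenever $u\in U$ vanishes on some cell. A few selector bits make such functions, together with the constants, span all the other coordinates. Appendix D gives the details.

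For $r\ge12\sqrt d$, taking $t=r$ gives a factor whose least-squares probe has $R^2=0$. For $128\le r\le\sqrt d$, taking $t=128d/r$ shows that the error exponent in Corollary 1 has the right order.

The codes of Theorem 3 become linear after one cell is discarded. The next result shows that tolerating a small constant error does not change the threshold exponent.

**Theorem 4 (Failure on a constant fraction of states).** *For large $d$, there is a code of width $d+d^{1/2+o(1)}$ that preserves every degree $k\ge2$, such that every affine function of the code differs from $x_1$ on at least a $2^{-20}$ fraction of states.*

## 6 Conclusion

For binary codes and fixed odd task degree, the low-degree preference forces a linear representation of all factors up to redundancy of order $\sqrt d$, outside rare states. Beyond that scale, the worst-case number of hidden directions grows quadratically with redundancy and reaches order $d$ when the redundancy does.

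The results concern exact predictors and global minimizers under continuous task laws. They do not cover approximate predictors, real-valued features or training algorithms. The lower bounds concern exact affine probes and least squares. A thresholded linear classifier may tolerate more width, and we leave its threshold open.

## A Polynomial Relations on Dense Sets

### A.1 The classical bound

We include a short proof of the weak form that we need.

**Lemma 1.** *If $Z\subseteq\{0,1\}^n$ has density at least $2^{-a}$, then $\delta_i(Z)=O(an^{i-1})$ over any field, for $1\le i\le k$.*

*Proof.* Use a graded monomial order. Call $S\subseteq[n]$ *leading* if $\prod_{s\in S}z_s$ is the leading monomial of a multilinear polynomial vanishing on $Z$. Supersets of leading sets are leading. Exactly $|Z|$ sets are not leading, and exactly $\delta_i(Z)$ leading sets have size at most $i$.

Take a maximal family of $\nu$ disjoint leading sets of size at most $i$. A nonleading set contains none of them, so $2^{-a}\le(1-2^{-i})^\nu$ and $\nu\le2^ia$. Every leading set of size at most $i$ meets their union. Hence $\delta_i(Z)\le i\nu N(n,i-1)$. ∎

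Over $\mathbb R$, the lemma applies equally to subsets of $\{-1,1\}^n$.

### A.2 Proof of Theorem 2

Let $\mu$ be the uniform measure on $\mathbb F_2^n$. Put

$$Z_v=Z\cap(Z+v),\qquad D=\{v:\mu(Z_v)\ge4^{-\rho}\}.$$

**The set $D$ is dense and spanning.** Since $\mu(Z)\ge2^{1-\rho}$, we have $0\in D$ and $\mathbb E_v\,\mu(Z_v)=\mu(Z)^2\ge4\cdot4^{-\rho}$. Thus $\mu(D)\ge4^{-\rho}$. For a linear hyperplane $H$, the average of $\mu(Z_v)$ over $v\notin H$ is

$$4\,\mu(Z\cap H)\,\mu(Z\setminus H)\ge4\cdot4^{-\rho}.$$

So $D\not\subseteq H$, and $D$ spans $\mathbb F_2^n$.

**Every vector has a short representation.** Start with the subspace $S_0=\{0\}$, and write $E=D+S_0$. While some $v\in D$ satisfies $|(E+v)\setminus E|\ge|E|/4$, add $v$ to the generators of $S_0$. Each step multiplies $|E|$ by at least $5/4$, so there are $O(\rho)$ steps.

At the end, $|(E+v)\setminus E|<|E|/4$ for all $v\in D$. The same holds for all $v\in E$, because $E$ is invariant under $S_0$. This quantity is subadditive in $v$. Hence $(E+v)\cap E\ne\emptyset$ whenever $v$ is a sum of four elements of $E$, and such a $v$ lies in $E+E$. So $E+E$ is a subspace containing $D$. We obtain

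$$D+D+S_0=\mathbb F_2^n .$$

For each $w$, fix $v(w),v'(w)\in D$ with $w\in v(w)+v'(w)+S_0$.

**Most cosets of a small subspace are spanned.** Draw $z,w_1,\dots,w_l$ independently and uniformly. Let $S$ be generated by the generators of $S_0$ and by all $v(w_i),v'(w_i)$. These generators lie in $D$, and $S$ contains every $w_i$. Call $z+S$ *good* if $Z\cap(z+S)$ affinely spans it and has relative density at least $2^{-a-1}$.

The $2^l$ points $z+\sum_i\epsilon_iw_i$, for $\epsilon\in\mathbb F_2^l$, are uniform and pairwise independent. The fraction of them in a fixed set of density $\beta$ therefore has mean $\beta$ and variance at most $\beta2^{-l}$. The density of $Z$ in $z+S$ is a conditional expectation of this fraction for the set $Z$. By Chebyshev's inequality, the density condition fails with probability at most $4\cdot2^{a-l}$.

Each generator $v$ of $S$ depends on at most one $w_i$. Condition on that vector and use the other $l-1$. Then $z+S$ misses $Z_v$ with probability at most $4^\rho2^{1-l}$. If $z+S$ meets $Z_v$ for every generator $v$, each generator is a difference of two points of $Z\cap(z+S)$, which gives the spanning condition.

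Take $l$ to be a large constant multiple of $\rho$. Since $\rho\ge\log(n+1)$, the total failure probability is below $1/N(n,k)$. Fix an $S$ for which the fraction of bad cosets is below $1/N(n,k)$. Its dimension is $s=O(\rho)$.

**Counting on the cosets.** Choose coordinates $\mathbb F_2^n=S\times\mathbb F_2^{n-s}$. By a union bound, we can translate the second factor so that the cosets over all points $\mathbf 1_B$ with $|B|\le k$ are good. Let $Z^B\subseteq S$ be the part of $Z$ over $\mathbf 1_B$.

The monomial with support $B$ in the second factor vanishes over $\mathbf 1_{B'}$ unless $B\subseteq B'$. Multiply it by a maximal family of polynomials on $S$, of degree at most $k-|B|$, that is independent on $Z^B$. By triangularity in $B$, all these products are independent on $Z$. Since $N(n,k)=\sum_{|B|\le k}N(s,k-|B|)$, we get

$$\delta_k(Z)\le\sum_{|B|\le k}\delta_{k-|B|}(Z^B).$$

Each $Z^B$ is spanning, so $\delta_0(Z^B)=\delta_1(Z^B)=0$. Lemma 1 and $s\le n$ now give

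$$\delta_k(Z)\le\sum_{i=2}^kn^{k-i}\,O(as^{i-1})=O(a\rho\,n^{k-2}).\qquad\blacksquare$$

### A.3 Real relations after removing rare outcomes

**Proposition 1.** *Fix $k\ge2$. Let $b\in\{-1,1\}^M$ be random, with $M\ge2$, and let each value have probability at most $2^{-H}$. Let $Y_0$ be a set of values of probability at least $3/4$, and let $t\ge1$. There is $Y\subseteq Y_0$ with $\Pr(Y_0\setminus Y)\le2^{-t-1}$ and the following property. If the real span $W$ of $1,b_1,\dots,b_M$ on $Y$ has dimension $n+1$, and $a=n-H+2$, then $a\ge1$ and*

$$\dim W^k\ge N(n,k)-O\big(a(a+t+\log M)\,n^{k-2}\big).$$

*Proof.* Write each value as a $0/1$ vector and prepend a coordinate equal to $1$. For a set $Y$ of values, let $\Lambda\subseteq\mathbb Z^{M+1}$ be the lattice these vectors generate. Its rank is $n+1=\dim W$.

Distinct $0/1$ vectors are distinct modulo $2\Lambda$. So $Y$ embeds in the part of $\Lambda/2\Lambda$ with odd first coordinate, which is an affine space $\mathbb F_2^n$.

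Put $\eta=2^{-t-1}(M+1)^{-3}$, and start from $Y=Y_0$. If the points of $Y$ on some affine hyperplane have total probability below $\eta$, delete them and recompute $\Lambda$. The remaining points lie in the kernel of a nonzero linear functional on $\Lambda/2\Lambda$. Thus either the rank drops or the covolume at least doubles. The covolume is at least $1$ by integrality, and at most $(M+1)^{(M+1)/2}$ by Hadamard's inequality. There are therefore at most $(M+1)^3$ deletions, with total probability at most $2^{-t-1}$.

The final $Y$ has at least $2^{H-1}$ points, so $a\ge1$ and its density in $\mathbb F_2^n$ is at least $2^{-a}$. Every affine hyperplane contains at least $\eta2^H$ of its points. Theorem 2 applies with $\rho=a+\log(1/\eta)$.

Coordinates in an integer basis of $\Lambda$ are integer-valued functions on $Y$ that span $W$. Modulo two, they span the affine functions on $\mathbb F_2^n$. The evaluation matrix of their $k$-fold products is an integer matrix. Its real rank is $\dim W^k$, and its rank modulo two is $N(n,k)-\delta_k(Y)$. The first rank is at least the second. ∎

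## B Approximate Alignment

Throughout this appendix, $k$ is odd and (1) and (2) hold. Since $y$ determines $x$, both have density at most $2^r$ relative to the uniform measure on their cubes.

We use the bounded-differences inequality and two further published results.

- **Convex concentration** (Talagrand, 1995). If $Q$ is convex and $\lambda$-Lipschitz on $[-1,1]^n$, and $z$ is a uniform vertex, then $\Pr[|Q(z)-\mathbb EQ|>s]\le C_0e^{-c_0s^2/\lambda^2}$ for absolute constants $c_0,C_0>0$.
- **The FKN theorem** (Friedgut et al., 2002). A Boolean function with Fourier weight $1-\theta$ on level one agrees with some $\pm z_i$ outside an $O(\theta)$ fraction of inputs.

Let $\phi_n(z)=N(n,k)^{-1/2}\big(\prod_{i\in S}z_i\big)_{|S|\le k}$. At each vertex this is a unit vector. A uniform set of size at most $k$ is within total variation $O(1/n)$ of $k$ independent indices, so at vertices

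$$\langle\phi_n(z),\phi_n(z')\rangle=(\langle z,z'\rangle/n)^k+O(1/n). \tag{3}$$

**Lemma 2.** *For an orthogonal projection $\Pi$ and a uniform vertex $z$,*

$$\Pr\left[\left|\,\|\Pi\phi_n(z)\|^2-\frac{\operatorname{rank}\Pi}{N(n,k)}\right|>s\right]\le C_0e^{-\Omega(s^2n)}.$$

*Proof.* Orthogonality of characters gives the mean. The degree-$i$ block of $\phi_n(z)$ is a coordinate projection of $N(n,k)^{-1/2}z^{\otimes i}$. Hence on $[-1,1]^n$, the map $\phi_n$ has norm at most one, and its first and second derivatives have operator norms $O(n^{-1/2})$ and $O(n^{-1})$. For a suitable constant $C$, the function $\|\Pi\phi_n(z)\|^2+C\|z\|^2/n$ is therefore convex and $O(n^{-1/2})$-Lipschitz. The added term is constant on vertices. Apply convex concentration. ∎

**Proposition 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $d$ and $1\le r\le cd$. There is a vector $\bar y\in\{-1,1\}^d$, made of $d$ distinct code bits with fixed signs, such that*

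$$\Pr[\operatorname{dist}(x,\bar y)>\varepsilon d]\le2^{-cd},$$

*where $\operatorname{dist}$ is Hamming distance.*

*Proof.* Fix a small $\gamma>0$. Take $c$ small in terms of $\gamma$, and then $d$ large. In this proof, $o(1)$ denotes a quantity bounded by a function of $\gamma$ and $k$ that tends to zero with $\gamma$.

**Distances are nearly preserved.** Put $D=N(d,k)$, so that $D\le N(m,k)\le(1+\gamma^2)D$. By (2), $\phi_d(x)=L\phi_m(y)$ for a fixed matrix $L$. Its singular value decomposition gives orthonormal families $(a_i)_{i\le D}$ and $(b_i)_{i\le D}$ with

$$\langle a_i,\phi_d(x)\rangle=\sigma_i\langle b_i,\phi_m(y)\rangle .$$

Split the indices into $I_+=\{i:\sigma_i^2>1+\gamma\}$, $I_-=\{i:\sigma_i^2<1-\gamma\}$, and the remainder $I_0$.

By Lemma 2 and the density bound $2^r$, there is an event $G$ of probability $1-e^{-\Omega(\gamma^4d)}$ with the following property. On $G$, for each of the three sets $I$, both

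$$\sum_{i\in I}\langle a_i,\phi_d(x)\rangle^2\quad\text{and}\quad\sum_{i\in I}\langle b_i,\phi_m(y)\rangle^2$$

are within $2\gamma^2$ of $|I|/D$. For $\theta=|I_+|/D$, this gives $\theta+2\gamma^2\ge(1+\gamma)(\theta-2\gamma^2)$, so $\theta=O(\gamma)$. Likewise $|I_-|/D=O(\gamma)$.

On $G$, both feature vectors thus have squared norm $O(\gamma)$ outside the directions indexed by $I_0$. For any two outcomes in $G$, the inner products of their feature vectors consequently differ by $O(\gamma)$. Since $k$ is odd, (3) yields

$$\frac{\langle x,x'\rangle}d=\frac{\langle y,y'\rangle}m+o(1)\qquad\text{for all }(x,y),(x',y')\in G. \tag{4}$$

**Extension to the cube.** The latent states occurring in $G$ have uniform density at least $2^{-r-1}$. For each $z\in\{-1,1\}^d$, choose an outcome $(X(z),F(z))\in G$ with $X(z)$ nearest to $z$. For uniform $z$, bounded differences gives $\mathbb E\operatorname{dist}(z,X(z))=O(\sqrt{rd})=o(1)d$. By (4), every pair $(z,z')$ with uniform marginals satisfies

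$$\mathbb E\langle F(z),F(z')\rangle/m=\mathbb E\langle z,z'\rangle/d+o(1).$$

Let $w_i$ be the level-$i$ Fourier weight averaged over the $m$ components of $F$. Independent $z,z'$ give $w_0=o(1)$. Pairs with coordinatewise correlation $1/2$ give $\sum_i2^{-i}w_i=1/2+o(1)$. Since $\sum_iw_i=1$, we get $w_1=1-o(1)$. By FKN, there is a map $F^*$ whose components are signed coordinates of $z$, with $\mathbb E\operatorname{dist}(F,F^*)=o(1)d$.

The value $F(z)$ determines $X(z)$. A binary vector known up to an expected $o(1)$ fraction of errors has conditional entropy $o(1)$ per bit. Hence the entropy of $z$ given $F(z)$, and that of $F(z)$ given $F^*(z)$, are both $o(1)d$. So $F^*$ reads $(1-o(1))d$ distinct coordinates.

Choose one output position, with its sign, for each coordinate that is read. Extend this arbitrarily to a signed selection $y\mapsto\bar y$ of $d$ distinct positions. Then $\mathbb E\operatorname{dist}(z,\overline{F(z)})=o(1)d$.

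**Return to the latent law.** By Markov's inequality, there is $\beta=o(1)$ with $\beta\ge\gamma$ such that at least half of all $z$ are within $\beta d$ of both $X(z)$ and $\overline{F(z)}$. By bounded differences, all but an $e^{-\beta^2d}$ fraction of the cube is within $\beta d$ of such a $z$.

Outside probability $\Pr(G^c)+2^re^{-\beta^2d}\le2^{-cd}$, the outcome $(x,y)$ therefore lies in $G$ and $x$ is within $\beta d$ of such a $z$. Then $\operatorname{dist}(x,X(z))\le2\beta d$, so (4) gives $\operatorname{dist}(y,F(z))=o(1)d$. The triangle inequality gives $\operatorname{dist}(x,\bar y)=o(1)d$. Choose $\gamma$ small enough. ∎

Sparse error vectors could still span all of $\mathbb R^d$. Condition (2) rules this out.

**Proposition 3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $d$ and $1\le r\le cd$. There is an event $Y_0$ of probability at least $1-2^{-cd}$ such that $\dim(U_Y+V_Y)/U_Y\le\varepsilon d$ for every $Y\subseteq Y_0$.*

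*Proof.* Fix a small $\theta>0$, and assume $r\le\theta d$. Choose $\varepsilon_1\le\theta$ so that at most $2^{\theta d}$ vectors in $\{0,\pm2\}^d$ have at most $\varepsilon_1d$ nonzero entries. Apply Proposition 2 with $\varepsilon_1$.

Keep those values $e$ of $x-\bar y$ that have at most $\varepsilon_1d$ nonzero entries and probability at least $2^{-2\theta d}$. Let $Y_0$ be the union of the corresponding events $Y_e=\{x-\bar y=e\}$. Its complement has exponentially small probability. By (1), each $Y_e$ contains at least $2^{m-3\theta d}$ values of $x$, and hence at least that many values of $y$ and of $\bar y$.

Let $R$ be the dimension of the span of the kept vectors $e$. The functions $x_i-\bar y_i$ span a space of dimension $R$ on $Y_0$. It suffices to prove $R=O(\theta d)$.

Let $\mathcal M$ be the space of multilinear polynomials of degree at most $k$ in $d$ variables. By (2), there is a linear map $f\mapsto P_f$ from $\mathcal M$ to the corresponding space in $m$ variables, with $P_f(y)=f(x)$ on all outcomes. Fix one kept vector $e_0$. The polynomials $f$ that avoid the variables in its support have codimension $O(\theta d^k)$. For these $f$, the polynomial $P_f(y)-f(\bar y)$ vanishes on $Y_{e_0}$. By Lemma 1, it lies in a fixed space of dimension $O(\theta d^k)$. Therefore

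$$\mathcal M_0=\{f\in\mathcal M:f(x)=f(\bar y)\text{ on all outcomes}\}$$

has codimension $O(\theta d^k)$.

Choose independent kept vectors $e_1,\dots,e_R$, and define

$$Tf=\big(f(\cdot+e_i)-f\big)_{i\le R}.$$

Each component is multilinear of degree at most $k-1$. For $f\in\mathcal M_0$, the $i$th component vanishes on the values of $\bar y$ in $Y_{e_i}$. Lemma 1 confines it to a space of dimension $O(\theta d^{k-1})$. Since $R\le d$, it follows that $\operatorname{rank}T=O(\theta d^k)$ on all of $\mathcal M$.

A polynomial in $\ker T$ is invariant under translation by the real span of the $e_i$. It is thus determined by its restriction to a complementary coordinate subspace, so $\dim\ker T\le N(d-R,k)$. Hence

$$\operatorname{rank}T\ge\binom dk-\binom{d-R}k\ge\frac Rd\binom dk .$$

The two rank bounds give $R=O(\theta d)$. ∎

## C Proofs of the Recovery Results

### C.1 Proof of Theorem 1

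Let $\varepsilon>0$ be small in terms of $k$. Choose $c\le\varepsilon$ so that Proposition 3 applies and $\Pr(Y_0^c)\le2^{-t-1}$ for $t\le cd$. Apply Proposition 1 to $b=(x,y)$ with $H=m-r$. This gives an event $Y\subseteq Y_0$ of probability at least $1-2^{-t}$. From now on, all function spaces are restricted to $Y$.

Choose a basis of $U$ consisting of $1$ and $n\le m$ code bits. Extend it to a basis of $W=U+V$ by latent coordinates $x_h$, $h\in J$. Put $j=|J|$. Then $\operatorname{hid}_t\le j\le\varepsilon d$.

**Lower bound.** In Proposition 1 we have $a=n+j-H+2\le r+j+2$. Thus

$$\dim W^k\ge N(n+j,k)-O\big((r+j)(r+j+t+\log d)\,d^{k-2}\big). \tag{5}$$

**Upper bound.** The $n+j$ nonconstant basis elements square to one. So $W^k$ is spanned by their $N(n+j,k)$ multilinear monomials of degree at most $k$. Those with no latent factor span $U^k$. For each $h\in J$, the $N(n,k-1)$ monomials whose only latent factor is $x_h$ span $x_hU^{k-1}$.

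Put $V_0=U\cap V$. Then $V_0^{k-1}\subseteq U^{k-1}$, and (2) gives

$$x_hV_0^{k-1}\subseteq V^k\subseteq U^k .$$

So $x_hU^{k-1}$ has dimension at most $N(n,k-1)-\dim V_0^{k-1}$ modulo $U^k$. Summing over $h$ gives

$$\dim W^k\le N(n+j,k)-j\dim V_0^{k-1}. \tag{6}$$

We have $V=V_0+\operatorname{span}\{x_h:h\in J\}$, and hence $V^{k-1}=V_0^{k-1}+\sum_hx_hV^{k-2}$. The latent states in $Y$ have density at least $2^{-r-1}$. Lemma 1 gives

$$\dim V_0^{k-1}\ge N(d,k-1)-O\big((r+j)d^{k-2}\big)\ge\tfrac12N(d,k-1), \tag{7}$$

when $\varepsilon$ is small.

**Comparison.** Equations (5)–(7) give a constant $C_1$, depending only on $k$, such that

$$jd\le C_1(r+j)(r+j+t+\log d)\le C_1r(r+t+\log d)+5C_1\varepsilon jd .$$

Taking $\varepsilon\le1/(10C_1)$ yields $j\le2C_1r(r+t+\log d)/d$. If $r+t\ge\log d$, this is the claimed bound. Otherwise the right side is $O(\log^2d/d)<1$, so $j=0$. ∎

### C.2 Proof of Corollary 2

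Fix the support of $(x,y)$. Let $\ell_k$ be the least $\ell$ with $V^k\subseteq U^\ell$, or infinity if there is none. Tasks of predictor degree below $\ell_k$ form a proper subspace, which has $\mu_k$-measure zero. There are finitely many possible supports. So almost surely a sampled task has predictor degree $\ell_k$ for every code simultaneously, and both objectives equal $\sum_kp_k\ell_k$.

For small $c$ and large $d$, Lemma 1 gives

$$\dim V^k\ge N(d,k)-O(rd^{k-1})>N(m,k-1)\ge\dim U^{k-1}.$$

Thus $\ell_k\ge k$. The code $(x,1,\dots,1)$ attains equality for every $k$. A code is therefore a minimizer exactly when it preserves every degree in $A$. ∎

For uniform latents, $\dim V^k=N(d,k)$, so the same argument applies to all widths $m\le2d$. This covers the codes of Section 5.

## D Constructions

### D.1 Address codes

Let $J\subset[d]$, and call the other coordinates *visible*. Let $\alpha$ be a function of the visible coordinates onto $\mathbb F_2^l$, where $L=2^l\ge4$. Its level sets are the *cells*. Let $U_0$ be the span of $1$ and some sign-valued functions of the visible coordinates. Suppose that

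1. $U_0$ contains every visible coordinate, and contains $\chi_0(\alpha)$ for some nontrivial character $\chi_0$ of $\mathbb F_2^l$;
2. $U_0$ is spanned by $1$ and by elements that each vanish on some cell.

The code consists of these sign-valued functions together with $x_h\chi(\alpha)$, for all $h\in J$ and all nontrivial characters $\chi$.

**Lemma 3.** *This code preserves every degree $k\ge2$. If $Y$ contains more than half of each cell, then $\dim(U_Y+V_Y)/U_Y=|J|$.*

*Proof.* Fix $h\in J$. The space $U$ contains $x_hg(\alpha)$ for every $g:\mathbb F_2^l\to\mathbb R$ whose values sum to zero. If $u\in U_0$ vanishes on the cell $\{\alpha=c\}$, then

$$x_hu=x_h\big(1-L\,\mathbf 1_{\alpha=c}\big)\cdot u\in U^2 .$$

Also $x_h=x_h\chi_0(\alpha)\cdot\chi_0(\alpha)\in U^2$. For $h'\in J$ and any character $\chi$, including the trivial one, choose $\chi'\notin\{1,\chi\}$. Then

$$x_hx_{h'}\chi(\alpha)=x_h\chi'(\alpha)\cdot x_{h'}(\chi\chi')(\alpha)\in U^2 .$$

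These identities give $VU\subseteq U^2$ and $V^2\subseteq U^2$. Induction gives $V^k\subseteq U^k$ for all $k\ge2$.

Now suppose $\sum_{h\in J}\beta_hx_h\in U_Y$. Then on $Y$,

$$\sum_{h\in J}x_h\big(\beta_h-g_h(\alpha)\big)=u,$$

where $u\in U_0$ and each $g_h$ sums to zero. For each $h$, every cell contains two points of $Y$ that differ only in $x_h$. So $g_h$ equals $\beta_h$ on every cell, and $\beta_h=0$. ∎

### D.2 Proof of Theorem 3

If $j=0$, use $x$ itself. Otherwise take $|J|=j\le d/64$. In all cases, pad the code with constant bits to reach width $d+r$.

**Case $t\le r$.** Here $1\le j\le r^2/(64d)$, so $r\ge8\sqrt d$. Choose a power of two $L\in[8d/r,16d/r)$, and let $\alpha$ consist of $\log L$ visible coordinates.

List the constant $1$ and the visible coordinates as $v_0=1,v_1,v_2,\dots$, repeating the last entry as needed. Identify the values of $\alpha$ with $0,\dots,L-1$. Store the visible coordinates and the selector bits

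$$s_a=v_{a(L-1)+\alpha},\qquad0\le a<\lceil d/(L-1)\rceil .$$

The difference $s_a-v_{a(L-1)+c}$ vanishes on cell $c$. Consecutive selectors share one list entry, so these differences connect every selector and every visible coordinate to $v_0=1$. Both conditions of Lemma 3 hold.

The number of extra bits is at most $jL+d/(L-1)+1\le r/4+r/7+1\le r$. Half a cell has probability $1/(2L)>1/d\ge2^{-t}$, so $\operatorname{hid}_t\ge j$. Since $\alpha$ is uniform, each $x_h$ with $h\in J$ is orthogonal to $1$ and to every code bit.

**Case $t>r$.** Here $1\le j\le rt/(64d)$, so $t\ge8\sqrt d$. Choose a power of two $L\in[4d/t,8d/t)$. Split the visible coordinates into $L-1$ groups of nearly equal size. Each size lies between $t/16-1$ and $t/3+1$. Let $\alpha$ be the index of the first group whose coordinates all equal $1$, or $0$ if there is none.

Store the visible coordinates and $\chi_0(\alpha)$. Each is constant on some cell, so Lemma 3 applies. There are at most $jL\le r/8$ extra bits.

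For large $d$, the probability that some group is all ones is at most $L2^{1-t/16}\le1/2$. The groups are independent, so every cell has probability at least $2^{-t/3-2}>2\cdot2^{-t}$. Hence $\operatorname{hid}_t\ge j$. ∎

### D.3 Proof of Theorem 4

**A polynomial space with a small square.** Put $e=\lceil\sqrt{\log d}\,\rceil$ and $\ell=\lceil d^{1/(2e)}\rceil$, and choose a power of two $q\in[8e\ell,16e\ell)$. Use $e\log q$ latent coordinates to encode a uniform point $\omega\in\{0,\dots,q-1\}^e$.

Let $\mathcal P$ and $\mathcal Q$ be the polynomials in $\omega$ with degree below $\ell$ and below $2\ell$, respectively, in each variable. Then $\mathcal P^2\subseteq\mathcal Q$ and

$$\sqrt d\le\dim\mathcal P\le\dim\mathcal Q\le4^e\sqrt d=d^{1/2+o(1)} .$$

The mean-zero subspace of $\mathcal Q$ has a basis of integer-valued functions $z=q^e(\omega^b-\mathbb E\,\omega^b)$. They satisfy $|z|<2^B$ for some $B=d^{o(1)}$. All auxiliary latent coordinates used here and below are distinct and differ from $x_1$. There are $d^{1/2+o(1)}$ of them.

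**The code.** For each basis function, write $z=\sum_{i=0}^B2^iz_i$ with $z_i\in\{0,\pm1\}$. Assign it its own latent coordinates $\kappa_1,\dots,\kappa_B$, and put $\kappa_0=\kappa_{B+1}=0$. The randomized digits

$$D_{z,i}=z_i+2\kappa_{i+1}-\kappa_i$$

satisfy $\sum_{i=0}^B2^iD_{z,i}=z$ and $|D_{z,i}|\le4$.

Write $2D_{z,i}$ as a sum of eight signs in sorted order. Reorder them by a permutation $\pi\in S_8$, common to all digits, which is a surjective function of 16 further latent coordinates. Store $x_1$ times each of these signs. Then $x_1g\in U$ for every mean-zero $g\in\mathcal Q$.

Store $x_2,\dots,x_d$ as well. Arrange them, with repetitions if needed, in an array $(x_{ab})$ with $\lceil d/\dim\mathcal P\rceil$ rows and one column for each monomial $\omega^b\in\mathcal P$. Put $s_a=\sum_bx_{ab}\omega^b$, and let $\tau$ be one more latent coordinate. Writing binary digits as signs, store

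- the digits of each $\tau s_a$, after a constant shift that makes it nonnegative;
- the bit $x_1\tau$, and its products with the digits of each monomial in $\mathcal P$.

The width is $d+d^{1/2+o(1)}$, and $U$ contains every $\tau s_a$ and all of $x_1\tau\mathcal P$.

**Degrees are preserved.** Choose $p_c\in\mathcal P$ with $\mathbb E[p_c\,\omega^b]=\mathbf 1_{b=c}$. Then

$$x_1x_{ac}=(x_1\tau p_c)(\tau s_a)-\sum_bx_{ab}\cdot x_1\big(p_c\,\omega^b-\mathbf 1_{b=c}\big)\in U^2 .$$

Also $x_1=(x_1\tau)\tau\in U^2$. All other latent coordinates are code bits, so $V^k\subseteq U^k$ for every $k\ge2$.

**No affine probe succeeds.** An affine function of the code has the form $x_1(g+\tau g')+g''$. Here $g$ is a linear combination of the permuted signs, $g'$ depends only on $\omega$, and $g''$ does not depend on $x_1$. Suppose it differs from $x_1$ on less than a $2^{-20}$ fraction of states.

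Group the states into classes of size $2^{18}$ by varying $x_1$, $\tau$ and the 16 coordinates that determine $\pi$. More than $3/4$ of the classes contain no error. On such a class, flipping $x_1$ and $\tau$ shows that $g=1$ for every $\pi$. Averaging over $S_8$ gives constants $\lambda_{z,i}$ such that

$$\bar g:=\sum_{z,i}\lambda_{z,i}D_{z,i}=1\qquad\text{on every error-free class}.$$

For each $z$ and $1\le i\le B$, some two error-free classes differ only in the coordinate $\kappa_i$ assigned to $z$. Hence $\lambda_{z,i}=2\lambda_{z,i-1}$, and $\bar g=\sum_z\lambda_{z,0}\,z$ is a mean-zero element of $\mathcal Q$.

Thus $\bar g-1$ is a nonzero polynomial of degree below $2e\ell$ that vanishes on more than $3/4$ of the grid. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $2e\ell/q\le1/4$. This is a contradiction. ∎
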